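# Gaussian Linear Inequalities Beyond the Threshold of Strong Stability Have No Small Well-Conditioned Linear Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsingular linear equations can be rewritten, for all right-hand sides at once, so as to have condition number one. We ask the same of linear inequalities, using Mangasarian's condition number. A reformulation is any linear system, in any variables, whose right-hand side depends affinely on the original one and which is solvable in the same cases.

For $m$ inequalities in $n$ variables with independent standard Gaussian coefficients, the answer changes at $m=2n$. For fixed $\varepsilon>0$ the following hold with probability tending to one. If $m\le(2-\varepsilon)n$, the system is strongly stable and its condition number can be brought arbitrarily close to one. If $m\ge(2+\varepsilon)n$, every reformulation with $N$ inequalities and condition number $\nu$ has $N+\nu\ge2^{n^c}$, where $c>0$ is absolute.

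We also give an explicit system with coefficients $0,\pm1$ and condition number $2^{O(n)}$, all of whose polynomial-size reformulations have $\log\nu\ge n/(\log n)^{O(1)}$. Both lower bounds extend to linear programs.

**AMS Subject Classifications:** 15A39, 90C05, 65F35, 60D05

**Key Words:** Linear inequalities, condition number, preconditioning, extended formulation

## 1. Introduction

For the system of linear equations

$$Ex=g \tag{1}$$

with $E$ nonsingular, a large condition number $\|E^{-1}\|\,\|E\|$ is a defect only of the way the system is written. Multiplication by $E^{-1}$ removes it for every $g$ at once. Starting from Hoffman's theorem [10], Mangasarian [14] extended the condition number to the system

$$Ax\le b, \tag{2}$$

to systems with equalities, and to linear programs. Constants of this kind enter the convergence estimates of first-order methods [2], and the logarithms of related constants enter those of interior point methods [4, 19].

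This paper asks whether (2) can also be rewritten so as to be well conditioned. We allow any new variables, inequalities and equalities, and any amount of work in finding them. The answer is yes if (2) is *strongly stable*, that is, if $Ax<0$ is solvable. This is the case in which [14] computes the condition number by one linear program. We show that a Gaussian system loses the property at the same ratio $m/n=2$ at which it loses strong stability (Theorem 1). For an explicit system we show that a reformulation of polynomial size can reduce the *logarithm* of the condition number by at most a polylogarithmic factor (Theorem 2). Both results rest on a lower bound for systems containing a certain pattern of dependencies (Theorem 3). Section 5 treats linear programs.

The closest work in linear programming concerns restricted kinds of rewriting. Dadush, Huiberts, Natura and Végh [4] find nearly optimal diagonal scalings. Bondar and Vavasis [3] show that one well-known formulation is exponentially ill conditioned under every scaling. Fiorini and Pashkovich [6] bound the size of formulations by uncapacitated flows.

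Our pattern, and the idea of gaining a constant factor in each of its stages, are adapted from the lower bound of Göös et al. [8] on the coefficients of Sherali–Adams proofs. Links between such proofs and linear formulations appear in [7, 11], and Lemma 1 is in the spirit of Yannakakis [21]. We also borrow the copying device of [17], weights like those of [18], the dense decompositions of [9, 12], the rank method of [16] and the sign symmetry of [1, 20]. The main steps added here are an exact cancellation, which lets the number of stages greatly exceed the logarithm of the size of the reformulation, and a proof that Gaussian matrices contain the pattern.

We write $[n]=\{1,\dots,n\}$. A vector of ones is denoted by $e$, the $i$th row of $A$ by $A_i$, the positive part by a subscript $+$, and the indicator of a set $P$ by $1_P$. A norm is *monotonic* if it does not decrease when the absolute values of the components increase. Logarithms are to base 2.

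## 2. Condition Number of a Reformulated System

**Definition 1.** Consider the system $Bz\le\beta$, $Cz=\gamma$, with any norm on $z$ and any monotonic norm on residuals. Let $\mu$ be the least number such that

$$\operatorname{dist}(z,S)\le\mu\,\|(Bz-\beta)_+,\ Cz-\gamma\|$$

for all $z$ and all $(\beta,\gamma)$ whose solution set $S$ is nonempty. The condition number is $\nu=\mu\left\|\binom BC\right\|$.

The explicit constant of [14] is at least $\mu$, so our lower bounds apply to it.

**Definition 2.** A *reformulation* of (2) is a system

$$Bz\le\beta(b),\qquad Cz=\gamma(b) \tag{3}$$

with $\beta,\gamma$ affine, which for all $b$ near $0$ is solvable if and only if (2) is. Its *size* is the number $N$ of rows of $B$.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Fix $\varepsilon>0$, and let $A$ be $m\times n$ with independent standard Gaussian entries. With probability tending to one as $n\to\infty$, uniformly in $m$:

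(i) If $m\le(2-\varepsilon)n$, then (2) is strongly stable. For each $\delta>0$, a positive row scaling and a surjective linear substitution give $\nu\le1+\delta$ in the $\infty$-norm.

(ii) If $m\ge(2+\varepsilon)n$, then every reformulation of (2) satisfies $N+\nu\ge2^{n^c}$.

**Theorem 2.** There is an absolute constant $C_0$ such that, for $n\ge4$, every reformulation of the system

$$x_k-\sum_{i\in P}x_i\le b_{k,P}\quad(k\in[n],\ P\subset[k-1],\ |P|\le2),\qquad -x_n\le b_* \tag{4}$$

satisfies $\log(\nu+2)\ge n/(\log nN)^{C_0}$.

**Remark 1.** The subdeterminants of (4) are at most $3^{n/2}$. Formula (6) of [14] therefore gives $\nu\le3n\,3^{n/2}$ for (4) itself, so Theorem 2 is nearly sharp. Without its last row, (4) is strongly stable: take $x_k=-3^k$.

**Remark 2.** Reformulation can do much more than scaling. Consider

$$x_0\le b_0,\qquad x_k\le x_{k-1}+b_k,\quad x_k\le2x_{k-1}+b_k'\quad(k\in[n]),\qquad -x_n\le b_*.$$

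It has two minimal nonnegative dependencies in which the first and last multipliers have ratios $1$ and $2^n$. Hence $\nu\ge2^{n/2}$ under every row scaling, by Lemma 1 and (6) below. Now introduce variables $z_{k,j}$ for $2^jx_k$, $0\le j\le n-k$. The inequalities

$$z_{0,j}\le2^jb_0,\quad z_{k,j}\le z_{k-1,j}+2^jb_k,\quad z_{k,j}\le z_{k-1,j+1}+2^jb'_k,\quad -z_{n,0}\le b_*$$

form a reformulation with a network matrix, and with $N$ and $\nu$ both $O(n^2)$.

**Remark 3.** As in [14], $\nu$ refers to the worst right-hand side of (3). We do not bound the running time of algorithms, and we do not treat nonlinear reformulations or $m=(2+o(1))n$. The constants $c$ and $C_0$ are not optimized.

We first pass to the cone $K(A)=\{\lambda\ge0\mid A^\top\lambda=0\}$.

**Definition 3.** A *lift* of $K(A)$ of dimension $N$ is a cone $Y=W\cap R^N_+$, with $W$ a subspace, together with a matrix $U\ge0$ such that $U^\top Y=K(A)$. For $\Gamma\ge1$ the lift is *$\Gamma$-balanced* if, whenever $y_J=0$ implies $y_k=0$ on $Y$, we have

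$$y_k\le\Gamma\sum_{j\in J}y_j\quad\text{on }Y. \tag{5}$$

An extreme ray $y$ of $Y$ has minimal support. Taking for $J$ its zero set and one more index gives

$$y_k\le\Gamma y_j\quad\text{whenever }y_j>0. \tag{6}$$

**Lemma 1.** A reformulation of size $N$ gives a $\max\{1,\nu\}$-balanced lift of dimension at most $N$.

*Proof.* Rescale the rows of $B$, and the residual norm with them, so that the unit residual vectors have norm one. Translate $z$ so that $0$ solves (3) for $b=0$. Let $B'$ consist of the rows that are tight there. By scaling $(z,b)$ toward $0$, these rows and the equalities form a homogeneous system which, for every $b$, is solvable exactly when (2) is.

Let $z^i$ solve this system when $b$ is the $i$th unit vector. Replacing $z$ by $z+\sum b_iz^i$ brings it to the form $B'z\le Ub$, $Cz=0$, with $U\ge0$. Let $W$ be the orthogonal complement of $B'(\ker C)$. By Farkas' lemma, $U^\top Y$ and $K(A)$ have the same dual cone, namely the set of feasible $b$. Hence they are equal.

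Suppose $k\notin J$ and $y_J=0$ implies $y_k=0$. By Farkas' lemma the system $B'_kz\le-1$, $B'_jz\le0$ $(j\notin J)$, $Cz=0$ is solvable. Give all other rows of $B$ large right-hand sides. The origin then has residual of norm one, so there is a solution $z$ with $\|z\|\le\mu$. Thus $|B_jz|\le\nu$ for all $j$, and for $y\in Y$,

$$0=y^\top B'z\le-y_k+\nu\sum_{j\in J}y_j.\qquad\square$$

We now describe the pattern. For a large integer $d$ put

$$h=d^2,\quad D=20h,\quad w=32D^2,\quad v=(D+1)w^2,\quad q=v^{10}.$$

The *network* $\mathcal N(d,T)$ has stages $1,\dots,T$. Each has the node set $V=[D+1]\times[w]\times[w]$, of size $v$. The nodes $(l,i,1),\dots,(l,i,w)$ form *chain* $i$ of *layer* $l$, and the last of them is its *head*. There is also a stage $0$, consisting of one chain regarded as a last layer. Its head is the *root*.

The *premises* of $(l,i,s)$ are $(l,i,s-1)$, if $s>1$, and the head of chain $s$ in the next layer, if there is one. The last layer of a stage is followed by the first layer of the next stage.

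Each node of stage $0$ has one copy. Every other node has $2q$ copies, indexed by $\Omega=[q]\times\{0,1\}$. A *rule* consists of a copy of a node, called its *conclusion*, and one copy of each premise of that node. A *selection* chooses one copy of every node, and it *selects* the rules made of chosen copies. A *coloring* gives each copy the color $0$ or $1$, the root having color $1$. It *violates* the rules whose conclusion has color $1$ and whose premises all have color $0$.

**Definition 4.** A matrix $A$ *carries* the network if distinct rows can be assigned to the rules, and some other rows declared *fixed*, so that:

(C1) for each selection, some nonzero $\lambda\in K(A)$ is supported on the fixed rows and the selected rules;

(C2) for each coloring, no nonzero $\lambda\in K(A)$ is supported on the fixed rows and the unviolated rules.

**Theorem 3.** There is a $d_0$ with the following property. Let $d\ge d_0$ and $w+2qvT\le2^d$, and let $A$ carry $\mathcal N(d,T)$. Then every $\Gamma$-balanced lift of $K(A)$ of dimension $N\le2^d$ satisfies $2N^2\Gamma^2\ge2^T$.

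*Proof of Theorem 2.* Let $d=\max\{d_0,\lceil\log nN\rceil\}$. We may assume $n>(\log nN)^{C_0}$, with $C_0$ large. Let $T$ be maximal with $w+2qvT\le n$. Identify the copies with variables of (4), so that premises precede conclusions and the root is $x_n$. The rules are then rows of (4). Declare the last row fixed.

The selected rules with right-hand side $0$ imply $x_n\le0$, so Farkas' lemma gives (C1). Let $\lambda$ be as in (C2). Multiplying $\lambda^\top A=0$ by the vector of colors shows that its last component is zero. Then $\lambda=0$ by Remark 1.

Since $qv=O(d^{110})$, we have $T\ge4d+4$ and $T/4\ge n/(\log nN)^{C_0}$. Lemma 1 and Theorem 3 give $\log\max\{1,\nu\}\ge T/2-d-1\ge T/4$. $\square$

## 3. Systems That Carry the Network

To prove Theorem 3 we construct a point of $Y$ that is not small but puts almost no weight on violated rules. This weight will be halved in each stage. We begin with four lemmas about a single stage. Throughout, $d$ is sufficiently large.

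A *flow* $\omega$ consists of a set $F_1\subset[w]$ and permutations $\pi_1,\dots,\pi_D$ of $[w]$. Put $F_{l+1}=\pi_l(F_l)$, and call chain $i$ of layer $l$ *active* if $i\in F_l$. For $p'\in[w]$, the *pattern* $\zeta(\omega,p')\in\{0,1\}^V$ equals $1$ at $(l,i,s)$ exactly when $i\in F_l$ and $s\ge\pi_l(i)$, where $\pi_{D+1}\equiv p'$. In the first $D$ layers, every node of value $1$ has a premise of value $1$.

Let $\mathbb E^p_k$ denote the mean over all flows with $p\in F_1$ and $|F_1|=k$. Put $k_0=1$ and $k_j=32j^2$ for $j\in[D]$, and define

$$\psi(k_j)=\prod_{i\ne j}\frac{k_i}{k_i-k_j},\qquad \Lambda_p(f)=\sum_{k\in\{k_0,\dots,k_D\}}\psi(k)\,\mathbb E_k^p f(\zeta(\omega,1)).$$

**Lemma 2.** We have $\psi(1)\ge1$, $\sum_{k>1}|\psi(k)|\le1/8$ and $\sum_k|\psi(k)|\le2$. If $f$ depends on at most $D$ nodes and vanishes unless a certain node of the last layer equals $1$, then $\Lambda_p(f)=0$.

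*Proof.* By Lagrange interpolation, $\sum\psi(k)g(k)=g(0)$ for polynomials $g$ of degree at most $D$. For $j\ge1$,

$$|\psi(k_j)|=\frac{2\,(D!)^2}{(k_j-1)(D-j)!\,(D+j)!}\le\frac2{31j^2}.$$

Together with $\sum\psi(k)=1$ and the product formula for $\psi(1)$, this gives the inequalities.

It suffices to treat an event that prescribes, for at most $D$ chains, whether each is active and, if so, its value $\pi_l(i)$. One of these chains is prescribed to be active and lies in the last layer. Some layer $l\le D$ then contains none of them. The set $F_{l+1}$ is uniform and independent of the earlier layers, so the conditions before and after layer $l$ are independent.

Given the other permutations, these conditions prescribe whether certain elements belong to $F_1$ and to $F_{l+1}$, respectively. Their probabilities are polynomials in $k$ whose degrees sum to at most $D$. The second vanishes at $k=0$, because it requires some element to belong to $F_{l+1}$. $\square$

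In this section $x$ denotes a point of $\Omega^V$, that is, a selection within one stage. The symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform measure on $\Omega^V$, and $\rho(P)$ is the measure of a set $P$.

A nonempty set $P$ is a *cell* with *base* $(I,\alpha)$ if $x_I=\alpha$ on $P$ and, for each $S\subset V\setminus I$, no value of $x_S$ is taken on more than a fraction $q^{-|S|}$ of $P$.

**Lemma 3.** Every nonempty set $Q$ contains a cell $P$ with $2^{-|I|}\ge\rho(Q)$ and $\rho(P)\ge q^{-|I|}\rho(Q)$.

*Proof.* Take $(I,\alpha)$ maximal such that $P=Q\cap\{x_I=\alpha\}$ satisfies the second inequality. Maximality makes $P$ a cell. The first inequality follows from $\rho(P)\le(2q)^{-|I|}$. $\square$

Let $r=(r_{u,a})$ be independent random bits, and give the copy $(a,\sigma)$ of node $u$ the color $\sigma+r_{u,a}\bmod2$. Let $c_r(x)\in\{0,1\}^V$ list the colors of $x$. Let $M_rf(\zeta)$ be the mean of $f$ over $\{x\mid c_r(x)=\zeta\}$. With $\chi_S(\zeta)=(-1)^{\sum_{u\in S}\zeta_u}$ and $\chi_{S,r}=\chi_S\circ c_r$,

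$$M_rf=\sum_S\langle f,\chi_{S,r}\rangle\chi_S .$$

The coefficient $\langle f,\chi_{S,r}\rangle$ is a multilinear polynomial of degree $|S|$ in the signs $(-1)^{r_{u,a}}$. Its coefficients are

$$\mathbb E\big[f\,(-1)^{\sum_{u\in S}\sigma_u}1_{a_S=a}\big],\qquad a\in[q]^S. \tag{7}$$

Its mean square is therefore at most $q^{-|S|}\|f\|^2$. Consequently, for a fixed space $\mathcal Z$ of functions, the orthogonal projection satisfies

$$\mathbb E_r\|\operatorname{proj}_{\mathcal Z}\chi_{S,r}\|^2\le q^{-|S|}\dim\mathcal Z. \tag{8}$$

**Lemma 4.** Let $P$ be a cell with base $(I,\alpha)$, and let $0\le f\le v1_P$. Then $M_rf(\zeta)=0$ unless $\zeta$ agrees on $I$ with the colors of $\alpha$. With probability at least $1-2^{-v}$, every $\zeta$ that does agree satisfies

$$|M_rf(\zeta)-2^{|I|}\mathbb Ef|\le2^{|I|}\rho(P)/200.$$

*Proof.* The first claim is clear. For agreeing $\zeta$, the left side is at most $2^{|I|}\sum|\langle f,\chi_{S,r}\rangle|$, summed over nonempty $S\subset V\setminus I$. The numbers (7) are at most $v\rho(P)(2/q)^{|S|}$ in absolute value, and their absolute values sum to at most $v\rho(P)$.

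Bonami's inequality [15] states that the $L^v$ norm of a polynomial of degree $s$ in independent signs is at most $v^{s/2}$ times its $L^2$ norm. Our sum thus has $L^v$ norm at most

$$v\rho(P)\sum_{s\ge1}\big(v\sqrt{2v/q}\big)^s\le\rho(P)/400.$$

Apply Markov's inequality to its $v$th power. $\square$

Fix $p\in[w]$. A flow $\omega$ with $p\in F_1$ *matches* a base $(I,\alpha)$ if the colors of $\alpha$ agree with $\zeta(\omega,1)$ and are $0$ on the last layer. An active chain in the last layer of $\zeta(\omega,1)$ consists of ones. Hence the colors of $\alpha$ then agree with $\zeta(\omega,p')$ for every $p'$. The base is *dead* if no flow matches it.

**Lemma 5.** Let at most $q^{2h}$ functions be given, each vanishing outside a set $\{x_I=\alpha\}$ with $|I|\le h$. With probability at least $1-q^{-h/2}$ there is a function $\Delta$ with $\|\Delta\|\le q^{-5h}$ such that $\Lambda_p(M_rf)=\langle\Delta,f\rangle$ for every given $f$ whose base is dead.

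*Proof.* Let $\mathcal A$ be the span of the given functions, and $\mathcal D_r$ the span of those with dead bases. Write $\sum_S\Lambda_p(\chi_S)\chi_S=\phi+\phi'$, where $\phi$ collects the terms with $|S|\le D$. Then $\Lambda_p(M_rf)=\langle(\phi+\phi')\circ c_r,f\rangle$. Let $\Delta$ be the projection of $(\phi+\phi')\circ c_r$ on $\mathcal D_r$. It remains to bound its norm.

Since $|\Lambda_p(\chi_S)|\le2$, inequality (8) gives

$$\mathbb E_r\|\operatorname{proj}_{\mathcal A}(\phi'\circ c_r)\|\le2q^h\sum_{s>D}(v/\sqrt q)^s\le2q^{-7h}.$$

Now let $f$ have a dead base, and let $\iota(\zeta)$ indicate that $\zeta$ agrees with its colors. Then $f=(\iota\circ c_r)f$. For $|S|\le D-h$, the Fourier coefficient of $\phi\iota$ at $S$ is $\Lambda_p(\iota\chi_S)$. This is zero, either by Lemma 2 or because $\iota$ vanishes on all the patterns involved. Therefore $\chi_{V,r}(\phi\circ c_r)f$ lies in the space

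$$\mathcal Z=\operatorname{span}\{g\,\chi_{V\setminus S,r'}\mid g\in\mathcal A,\ |S|>D-h,\ r'\text{ arbitrary}\}.$$

This space does not depend on $r$, and

$$\dim\mathcal Z\le q^{2h}\sum_{s>D-h}v^sq^{v-s}\le q^{v-15.1h}.$$

Also $|\phi|\le2v^D=2q^{2h}$. So every $f\in\mathcal D_r$ satisfies

$$|\langle\phi\circ c_r,f\rangle|=|\langle\chi_{V,r},\chi_{V,r}(\phi\circ c_r)f\rangle|\le2q^{2h}\,\|\operatorname{proj}_{\mathcal Z}\chi_{V,r}\|\,\|f\|.$$

By (8) we obtain $\mathbb E_r\|\Delta\|\le4q^{-5.55h}$, and Markov's inequality finishes the proof. $\square$

*Proof of Theorem 3.* We may assume $\Gamma\le2^T$. Say that $y\in W$ *uses* row $i$ if $(U^\top y)_i\ne0$. For a set $\mathcal I$ of rows, let $J(\mathcal I)$ be the set of $j$ with $U_{ji}>0$ for some $i\in\mathcal I$. A point of $Y$ uses no row of $\mathcal I$ exactly when it vanishes on $J(\mathcal I)$.

By (C1), each selection has an extreme ray of $Y$ that uses some row and uses only fixed rows and selected rules. Scale it to have largest entry $1$, and call it the *honest point* of the selection. By (6), its nonzero entries are at least $1/\Gamma$.

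Color each stage $t\ge1$ by an independent array $r_t$. Let $x_{\le t}$ be a selection in stages $1,\dots,t$. A point *follows* $x_{\le t}$ if it uses only fixed rows and rules whose copies in these stages are the chosen ones.

For $p\in[w]$, let $\mathcal I(t,p)$ consist of

- the violated rules with conclusion in a stage after $t$, and
- the rules whose conclusion is at position $s=p$ in the last layer of stage $t$ and which have no premise of color $1$ in stage $t+1$.

This set depends only on $r_{>t}$. Put $\operatorname{cost}_{t,p}(y)=\sum_{j\in J(\mathcal I(t,p))}y_j$.

Call $(x_{\le t},r_{>t})$ *good* if there are points $y^0,y^1,\dots,y^w\in Y$, following $x_{\le t}$, such that:

(a) $y^0$ is a convex combination, with weights at least $(2q)^{-v(T-t)}$, of honest points of selections that extend $x_{\le t}$ by copies of color $0$;

(b) $\operatorname{cost}_{t,p}(y^p)\le N2^{t-T}$ for $p\in[w]$;

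(c) the mean $\bar y$ of $y^1,\dots,y^w$ satisfies $\bar y\ge y^0/2$.

For $t=T$ every selection is good: let all these points equal its honest point. We show that the probability of being good, for uniform $x_{\le t}$ and $r_{>t}$, falls by at most $2\cdot4^{-d}$ from $t$ to $t-1$.

*Step 1: decomposition.* Fix $x_{\le t-1}$ and $r_{>t}$. Let $Q\subset\Omega^V$ be the set of selections $x$ in stage $t$ that give a good pair, with points $y^p(x)$. It suffices to show that $r=r_t$ gives a good pair at $t-1$ with probability at least $\rho(Q)-2\cdot4^{-d}$. So assume $\rho(Q)\ge4^{-d}$. Lemma 3 gives a cell $Q_0\subset Q$ with base $(I_0,\alpha_0)$ and $\rho(Q_0)\ge(2q)^{-2d}$. The copies $\alpha_0$ all have color $0$ with probability $2^{-|I_0|}\ge\rho(Q)$.

By (a), the nonzero values of $y^0_j$ on $Q_0$ lie in at most $2^d$ dyadic intervals $(\theta/2,\theta]$. For each $j$ and each interval, remove cells from the corresponding subset of $Q_0$, by Lemma 3, until a remainder of measure less than $2^{-h}$ is left. Each cell has $|I|\le h$ and measure at least $(2q)^{-h}\ge q^{-2h}$, and there are at most $q^{2h}$ cells in all. Let $X$ be $Q_0$ with all remainders deleted. Since $4^d2^{-h}\le\rho(Q_0)/100$, we have $\rho(X)\ge0.99\rho(Q_0)$.

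For a cell $P$ belonging to $j$ and $\theta$, put

$$f_P=y_j^01_P,\quad f'_P=f_P1_X,\quad f^p_P=f_P\,y_j^p/\bar y_j,\quad a_P=2^{|I|}\mathbb Ef_P,\quad a'_P=2^{|I|}\mathbb Ef'_P.$$

The functions $f_P^p$ have mean $f_P$ over $p$. By (c), $y_j^p\ge\frac12\sum_Pf_P^p$ on $Q_0$, where the sum is over the cells of $j$.

None of these objects depends on $r$. Apply Lemma 4 to $1_{Q_0}$, $1_X$ and all $f'_P/\theta$ and $f^p_P/\theta$. Apply Lemma 5, for each $p$, to the functions $f_P'$, obtaining $\Delta_p$. The total probability of failure is at most $4^{-d}$.

Assume from now on that there is no failure and that $\alpha_0$ has color $0$. Since $a_P\ge2^{|I|}\rho(P)\theta/2$, the error in Lemma 4 for $f_P'$ and $f^p_P$ is at most $a_P/100$. With $g=2^{|I_0|}\rho(Q_0)$, we have $M_r1_{Q_0}\le1.005g$ and $g_X:=M_r1_X(0)\ge0.985g$.

*Step 2: the new points.* Fix $p$. For a flow $\omega$ with $p\in F_1$ put

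$$Z(\omega)=\frac1w\sum_{p'}M_r(1_{Q_0}y^{p'})(\zeta(\omega,p'))\in Y.$$

By Step 1,

$$Z_j(\omega)\ge0.49\sum a_P, \tag{9}$$

summed over the cells of $j$ whose bases $\omega$ matches.

If $c_r(x)=\zeta(\omega,p')$, then every rule of $\mathcal I(t-1,p)$ used by $y^{p'}(x)$ lies in $\mathcal I(t,p')$. Indeed, the head of chain $p$ in the first layer has color $1$, and the only selected copies of color $1$ with no premise of color $1$ in stage $t$ are at position $p'$ of the last layer. Hence

$$\operatorname{cost}_{t-1,p}(Z(\omega))\le1.005\,g\,N2^{t-T}. \tag{10}$$

For each cell $P$ whose base is not dead, choose a matching flow $\omega_P$. Put $\psi^-=(-\psi)_+$ and define $\hat y^0=M_r(1_Xy^0)(0)/g_X$ and

$$
\begin{aligned}
g_X\hat y^p={}&\Lambda_p\big(M_r(1_Xy^0)\big)-\mathbb E[\Delta_p1_Xy^0]\\
&+3\sum_k\psi^-(k)\,\mathbb E^p_kZ+\frac1{20}\mathbb E_1^pZ+\frac{q^{-2h}}{100}\sum_PZ(\omega_P).
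\end{aligned}\tag{11}
$$

These points lie in $W$ and follow $x_{\le t-1}$, and $\hat y^0$ satisfies (a).

*Step 3: nonnegativity and (c).* On $X$ we have $y_j^0=\sum_Pf'_P$. Using this and (9), we bound coordinate $j$ of (11) from below, one cell at a time. For a dead base, the first two terms cancel exactly.

For any other base, let $\eta_k$ be the probability under $\mathbb E^p_k$ of a match, and let $\eta=\sum\psi^-(k)\eta_k$. The five terms of (11) contribute at least

$$\eta_1(a'_P-0.01a_P)-1.01\eta a_P,\qquad-q^{-5h}\theta,\qquad1.47\eta a_P,\qquad0.0245\eta_1a_P,\qquad0.002q^{-4h}\theta.$$

Their sum is at least $\eta_1(a_P'+0.01a_P)\ge\eta_1M_rf'_P(0)\ge0$. Thus $\hat y^p\ge0$, and so $\hat y^p\in Y$.

If $M_rf_P'(0)\ne0$, the base of $P$ has color $0$. For uniform $p$, a flow with $|F_1|=1$ activates any given chain with probability $1/w$. The mean of $\eta_1$ over $p$ is then at least $1-h/w\ge1/2$. This proves (c).

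*Step 4: the cost.* Suppose that $j\in J(\{i\})$ for a rule $i\in\mathcal I(t-1,p)$. If the conclusion of $i$ lies after stage $t$, then $y_j^0=0$ on $Q_0$ by (a).

Otherwise, $y^0_j(x)>0$ forces $x$ to choose the copies of stage $t$ that occur in $i$. These copies therefore belong to the base of every cell of $j$. The base then has one of three features:

- color $0$ at the head of chain $p$ in the first layer;
- a violated rule with conclusion in the first $D$ layers;
- color $1$ in the last layer.

In each case it is dead. So the first line of (11) has cost zero. The terms $Z$ have total weight at most $3/8+1/20+1/100=0.435$. By (10), the cost of $\hat y^p$ is at most $\frac12N2^{t-T}$, which is (b).

*Step 5: conclusion.* Since $2\cdot4^{-d}T<1$, some $r_{>0}$ is good at $t=0$. Let $\varphi(y)$ be the sum of the $y_j$ for which row $j$ of $U$ is nonzero. By (a) and (c), some $p$ has $\varphi(y^p)\ge1/(2\Gamma)$.

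In stage $0$, give color $1$ to the positions $s\ge p$. All violated rules then lie in $\mathcal I(0,p)$. Let $\mathcal I$ consist of $\mathcal I(0,p)$ and all rows that are neither fixed nor rules. By (C2), a point of $Y$ that vanishes on $J(\mathcal I)$ has $\varphi=0$. The point $y^p$ uses only fixed rows and rules, so (5) and (b) give

$$\frac1{2\Gamma}\le\varphi(y^p)\le N\Gamma\operatorname{cost}_{0,p}(y^p)\le N^2\Gamma\,2^{-T}.\qquad\square$$

## 4. Condition Number of a Gaussian System

We show that a Gaussian matrix carries the network. First we find nearly $n$ rows that generate a wide cone. Then we add a small set of rows, chosen among exponentially many, so that all these rows together behave almost like equalities and leave a prescribed small system.

In this section $|\cdot|$ is the Euclidean norm for vectors, $\gamma$ is standard Gaussian measure, and "whp" means with probability tending to one. Besides routine estimates for Gaussian vectors and matrices, we use the following facts from [13, 15].

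(G1) For centered jointly Gaussian $\eta_j$, $\Pr(|\eta_j|\le b_j\text{ for all }j)\ge\prod_j\Pr(|\eta_j|\le b_j)$.

(G2) If $\gamma(Q)\ge\exp(-a)$, a standard Gaussian vector lies within $\sqrt{2a}+t$ of $Q$ with probability at least $1-\exp(-t^2/2)$.

(G3) If $Q=-Q$, then $\gamma(y+Q)\ge\exp(-|y|^2/2)\gamma(Q)$.

(G4) Two standard Gaussian vectors with correlation $\rho\ge0$ both lie in $Q$ with probability at most $\gamma(Q)^{2/(1+\rho)}$.

**Lemma 6.** Fix $a,\varepsilon>0$ and let $n^a/2\le u\le\sqrt n$. Then whp the first $n_1=\lceil(2+\varepsilon/2)n\rceil$ rows of $A$ contain $n-u$ independent rows, forming a matrix $R$, with two properties:

- the pseudoinverse of $R$ has norm at most $n^3$;
- a standard Gaussian vector in the row space of $R$ has the form $-R^\top\eta$ with $\eta\ge e/n$, with probability at least $\exp(-C_1u)$.

Here $C_1$ is absolute.

*Proof.* We first find a positive dependency with a known distribution. Let $B\subset\{2,\dots,n_1\}$ have $n$ elements, the largest being $j$. Define $\eta$ and $\xi$ by

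$$A_1+\sum_{i\in B}\eta_iA_i=0,\qquad A_j\xi=1,\qquad A_i\xi=0\quad(i\in B,\ i\ne j).$$

Let $E_B$ be the event that $\eta>0$ and that $A_i\xi<0$ for all $i\notin B$ with $1<i<j$.

On $E_B$, the set $B$ is the unique optimal basis for minimizing $\eta_j$ subject to $A_1+\sum_{i=2}^j\eta_iA_i=0$, $\eta\ge0$. The minimum is positive, so $j$ is the first index for which these constraints are feasible. The events $E_B$ are therefore disjoint.

Given the rows up to sign, exactly one choice of signs of $A_2,\dots,A_j$ produces $E_B$. Hence $\sum_B\Pr(E_B)$ is the probability of at least $n$ heads in $n_1-1$ fair tosses, which tends to one. Moreover, given $E_B$, the rows indexed by $B\cup\{1\}$ are distributed as $n+1$ independent Gaussian rows with signs changed to make their dependency positive. Thus their unit dependency $\lambda$ is uniform on the positive part of the sphere, and given $\lambda$ their columns are independent $N(0,I-\lambda\lambda^\top)$.

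Delete the $u+1$ rows with smallest $\lambda_j$, and let $R$ be the rest. Let $\sigma$ be the norm of the deleted part of $\lambda$, and let $z$ be the remaining part, normalized. Then

$$R=Z+\sigma zg^\top,$$

where $g$ is standard Gaussian in $R^n$ and, independently, the columns of $Z$ are standard Gaussian in $z^\perp$. Index the rows by increasing $\lambda_j$. The usual bounds on order statistics give, whp,

$$\sigma\ge n^{-2},\qquad z_j/\sigma\ge c_1ju^{-3/2}\quad(j>u+1),$$

with $c_1>0$ absolute.

Let $H$ be the row space of $Z$. For $y\in H$, let $\eta(y)\in z^\perp$ solve $Z^\top\eta=y$. For standard Gaussian $y$, the variance of $\eta_j(y)$ is at most the reciprocal of a $\chi^2$ variable with $u+2$ degrees of freedom. So whp all these variances are at most $2/u$, and in particular $|\eta(y)|\le\sqrt n|y|$. By (G1), the symmetric convex set

$$Q=\{y\in H\mid|\eta_j(y)|\le z_j/(6\sigma)\text{ for all }j\}$$

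satisfies, with $c_2>0$ absolute,

$$\gamma(Q)\ge\prod_{j>u}\Pr(|N(0,1)|\le c_2j/u)\ge\exp(-O(u)).$$

Write $g=g_H+g'$ with $g_H\in H$ and $g'\perp H$. Whp $\sqrt u/2\le|g'|\le2\sqrt u$. By (G2), whp $g_H=y_0+y_1$ with $y_0\in Q$ and $|y_1|=O(\sqrt u)$.

A vector in the row space of $R$ has the form $y+\theta g'$ with $y\in H$. It equals $R^\top\eta$ for

$$\eta=\eta(y-\theta g_H)+\theta z/\sigma.$$

This formula gives the bound on the pseudoinverse. If $1\le\theta\le2$ and $y\in\theta y_1+Q$, then $y-\theta g_H\in3Q$, and so $\eta\ge z/(2\sigma)\ge e/n$. By (G3), these two conditions hold with probability at least $\exp(-O(u))$. Finally, a Gaussian vector and its negative have the same distribution. $\square$

Next we give a version of the network that tolerates perturbation. Take $T=4d$. Use one variable $\xi_c$ for each copy $c$ and one more variable $\xi_0$, making $k$ in all. Let $A^\circ$ have the rows

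$$\xi_{\rm conclusion}-\sum\xi_{\rm premise}-2^{-k-2}\xi_0\quad\text{for each rule,}$$

and the fixed rows $\pm\xi_c-2\xi_0$ and $\xi_0/2-\xi_{\rm root}$. Its number of rows $\ell$ is polynomial in $d$.

**Lemma 7.** (i) For each selection and each $\xi$, some fixed row or selected rule has $A^\circ_i\xi\ge2^{-k-5}\|\xi\|_\infty$.

(ii) For each coloring, the vector of colors with $\xi_0=1$ has $A_i^\circ\xi\le-2^{-k-2}$ on all fixed rows and unviolated rules.

*Proof.* Part (ii) is immediate. For (i), suppose that all these rows are at most $\beta$, with $\beta\ge0$. Then $\xi_0\ge-\beta/2$, so $\beta'=2^{-k-2}\xi_0+\beta\ge0$. By induction, the $j$th selected copy, in an order with premises first, is at most $(2^j-1)\beta'$. Hence $\xi_0/2\le\beta+2^k\beta'$, which gives $\xi_0\le2^{k+3}\beta$. The fixed rows then give $\|\xi\|_\infty\le2^{k+5}\beta$. $\square$

*Proof of Theorem 1.* By Wendel's theorem [20], $Ax<0$ is solvable with the probability of fewer than $n$ heads in $m-1$ fair tosses. In case (i) this tends to one. Scale the rows so that $A\bar x=-e$, and substitute $x=t\bar x+\delta'x'$. The new matrix $[-e,\ \delta'A]$ has $\infty$-norm at most $1+\delta$ for small $\delta'$. It has $\mu\le1$, since increasing $t$ removes any residual.

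For (ii), let $s=\lfloor n^a\rfloor$, where $a>0$ is a small absolute constant chosen below. Let $d$ be maximal with $\ell\le s^{1/20}$. Then $d$ and $\ell$ are at least fixed powers of $n$. We show that whp $A$ carries $\mathcal N(d,4d)$. Lemma 1 and Theorem 3 then give $N>2^d$ or $\nu\ge2^{d-1}$, as required.

*Step 1: coordinates.* Take $R$ from Lemma 6 with $u=s+k-1$. Let $X$ be the orthogonal complement of its rows, so $\dim X=u$. Let $F$ consist of the $\ell$ rows of $A$ after the first $n_1$, put in correspondence with the rows of $A^\circ$. Call the next $n_2=\lfloor\varepsilon n/4\rfloor$ rows the *pool*. Whp all these rows have norm at most $n$, and the restriction of $F$ to $X$ has $\ell$ singular values that are at least $1$.

Decompose $X$ orthogonally as $X_1\oplus X_2\oplus X_3$, where $X_3=X\cap\ker F$ and $FX_1$ is the range of $A^\circ$. The dimensions are $k$, $\ell-k$ and $u-\ell$. Define $\Phi:R^k\to X_1$ by $F\Phi=A^\circ$, and $f\in X_1$ by $f^\top\Phi\xi=-\xi_0$. By Lemma 7(i), the norms of $\Phi$, $\Phi^{-1}$ and $f$ are $2^{O(\ell)}$. Put $\delta=2^{-\ell^2}$.

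For a set $S$ of $s$ pool rows, let $G$ be their matrix. Let $G_0,G_1,G_2,G_3$ be its components in the row space of $R$ and in $X_1,X_2,X_3$. Given $R$ and $F$, these are independent Gaussian matrices. The matrix $[G_2,G_3]$ is $s\times(s-1)$. Let $\Pi$ be the orthogonal projector on the left kernel of $G_3$, which has dimension $\ell-k+1$. Call $S$ *suitable* if:

(S1) $[G_2,G_3]$ has least singular value at least $s^{-2}$ and a unit left null vector $\lambda\ge s^{-2}e$, with $\lambda_i^2\le10(\log s)/s$ and $\Pi_{ii}\le s^{-1/2}$ for all $i$;

(S2) $\|\Pi G_1-\delta\lambda f^\top\|_F\le\delta^2$;

(S3) $G_0^\top\lambda=-R^\top\eta$ for some $\eta\ge e/n$.

*Step 2: whp a suitable set exists.* Apart from the signs of $\lambda$, condition (S1) holds with probability at least $1/2$. By sign symmetry, it therefore holds with probability $p_1\ge2^{-s}$. Given $G_2$ and $G_3$, conditions (S2) and (S3) are independent. Their probabilities $p_2,p_3$ do not depend on $G_2,G_3$, and

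$$\log(1/p_2)=O(\ell^4),\qquad\log(1/p_3)=O(s).$$

Disjoint sets are suitable independently. Let $S$ and $S'$ share $j\ge1$ rows, and extend their vectors and projectors by zeros. We bound the three joint probabilities.

First, given the rows up to sign, (S1) allows at most two sign patterns on each set. Both sets therefore satisfy (S1) with probability at most $4\cdot2^{j-2s}\le4\cdot2^jp_1^2$. Now condition on components in $X_2\oplus X_3$ for which both do.

Second, $G_0^\top\lambda$ and its counterpart for $S'$ have correlation $\rho=\lambda^\top\lambda'\le10j(\log s)/s$. By (G4), both sets satisfy (S3) with probability at most $p_3^{2-2\rho}\le s^{O(j)}p_3^2$.

Third, $\|\Pi\Pi'\|_F^2\le js^{-1/2}$. Suppose $j\le s^{1/4}$. The joint density of $\Pi G_1$ and its counterpart is at most $(1-s^{-1/4})^{-k/2}\le2$ times the product of the maximal marginal densities. On the ball in (S2), each marginal density is at least half its maximum. So both sets satisfy (S2) with probability at most $8p_2^2$. If instead $j>s^{1/4}$, this probability is at most $p_2\le2^jp_2^2$, because $\ell^4\le s^{1/5}$.

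Altogether, both sets are suitable with probability at most $s^{C_2j}(p_1p_2p_3)^2$, with $C_2$ absolute. The fraction of pairs sharing $j$ rows is at most $(s^2/n_2)^j$. The variance of the number of suitable sets, divided by the square of its mean, is thus at most

$$\sum_{j\ge1}(s^{C_2+2}/n_2)^j.$$

This tends to zero if $a<1/(C_2+2)$. Chebyshev's inequality gives a suitable set $S$ whp.

*Step 3: $A$ carries the network.* Assign to the rules the corresponding rows of $F$. Declare fixed the other rows of $F$ and all rows of $R$ and $G$.

For $\xi\in R^k$ put $\Xi\xi=\Phi\xi+x_2+x_3$, where $x_2\in X_2$ and $x_3\in X_3$ solve

$$G_2x_2+G_3x_3=-(I-\lambda\lambda^\top)G_1\Phi\xi.$$

Applying $\Pi$ and (S2) gives $|\Pi G_2x_2|\le\delta^2|\Phi\xi|$. Since $|\Pi G_2x_2|$ is the least value of $|G_2x_2+G_3x_3'|$ over $x_3'$, condition (S1) gives $|x_2|\le s^2\delta^2|\Phi\xi|$. Therefore

$$R\Xi=0,\qquad\|F\Xi-A^\circ\|\le\delta,\qquad G\Xi\xi=\tau(\xi)\lambda, \tag{12}$$

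where $\tau(\xi)=\lambda^\top G_1\Phi\xi$ satisfies $|\tau(\xi)+\delta\xi_0|\le\delta^22^{O(\ell)}|\xi|$.

Given a coloring, take $\xi$ from Lemma 7(ii). By (12), every row of $G$, every fixed row of $F$ and every unviolated rule is negative at $\Xi\xi$, while the rows of $R$ vanish there. A nonnegative dependency among these rows is thus supported on $R$. It is zero because the rows of $R$ are independent. This proves (C2).

Given a selection, Lemma 7(i) and (12) show that the convex hull of the fixed and selected rows of $F\Xi$ contains the $1$-norm ball of radius $2^{-k-6}$. Hence there is a $\theta\ge0$, supported on these rows, with $\theta^\top F\Xi=-\tau$ and $\|\theta\|_1\le\delta2^{O(\ell)}$. By (S1), there is a $\lambda'\perp\lambda$ of norm at most $\delta2^{O(\ell)}$ such that

$$y^\top=\theta^\top F+(\lambda+\lambda')^\top G$$

vanishes on $X_2\oplus X_3$. By (12) it also vanishes on the range of $\Xi$, and hence on all of $X$. So $y$ lies in the row space of $R$, within $\delta2^{O(\ell)}$ of $G_0^\top\lambda$. By (S3) and the bound on the pseudoinverse, $y=-R^\top\eta'$ with $\eta'>0$. Also $\lambda+\lambda'>0$ by (S1). The multipliers $(\theta,\lambda+\lambda',\eta')$ prove (C1). $\square$

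## 5. Condition Number of a Reformulated Linear Program

Let $A$ be the matrix of Theorem 1(ii) or of Theorem 2, and consider

$$\text{Minimize }\{A_mx\mid A_ix\le b_i,\ i<m\}. \tag{13}$$

At $b=0$ its value is $0$. In the Gaussian case this holds whp by Wendel's theorem. The condition number of a linear program is defined in [14] as that of its system of optimality conditions.

**Theorem 4.** Let $H$ be $m_1\times n_1$, and let $h(b)$ be affine. Suppose that

$$\text{Minimize }\{g^\top z\mid Hz\ge h(b),\ z\ge0\} \tag{14}$$

has the same optimal value as (13), finite or not, for all $b$ near $0$. Then the $\infty$-norm condition number $\nu$ of (14) at $b=0$ satisfies the bound of Theorem 1(ii), whp, or of Theorem 2, respectively, with $N=m_1+n_1+1$.

*Proof.* The constraints of (14) together with $g^\top z\le b_m$ form a reformulation of (2) of size $N$. The optimality conditions at $b=0$ consist of the primal constraints, the dual constraints on a vector $y$, and the row $g^\top z-h(0)^\top y\le0$.

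Let $y^*$ be dual optimal. Then $h(0)^\top y\le h(0)^\top y^*=0$ for all dual feasible $y$. Given any solvable right-hand side for the reformulation, use it for the primal rows and the last row of the optimality conditions, and leave the dual rows unchanged. The point $(z,y^*)$ has the same residual as $z$ has in the reformulation. Every solution $(z,y)$ gives a solution $z$ of the reformulation. So $\mu$ is at least as large for the optimality conditions as for the reformulation, and the same is true of the matrix norm. $\square$

Finally we fix the feasible set and let the objective vary. The *circuit imbalance* $\kappa(E)$ is the largest ratio between the absolute values of two nonzero entries of a support-minimal vector in $\ker E$. It equals $1$ when $E$ is totally unimodular [5].

**Theorem 5.** Suppose that the polytope $\{\lambda\in K(A)\mid e^\top\lambda\le1\}$ is an affine image of $\{y\in R^N\mid Ey=f,\ y\ge0\}$. Then the bound of Theorem 1(ii), whp, or of Theorem 2, respectively, holds with $\kappa(E)$ in place of $\nu$.

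*Proof.* Take a point mapped to $0$, and let $Z$ be its zero set. The linear part of the map sends the tangent cone $\mathcal T=\{g\in\ker E\mid g_Z\ge0\}$ onto $K(A)$. By Farkas' lemma, each component of this linear map agrees on $\ker E$ with a nonnegative combination of the $g_j$, $j\in Z$. The projection of $\mathcal T$ on the coordinates $Z$ is therefore a lift.

Every $g\in\mathcal T$ is a sum of support-minimal vectors of $\ker E$ that conform to it in sign [5, Lemma 2.1], and these lie in $\mathcal T$. If $g_J=0$ implies $g_k=0$ on $\mathcal T$, then each summand that is positive at $k$ is positive somewhere in $J$. Summing gives (5) with $\Gamma=\kappa(E)$. The proofs of Theorems 1(ii) and 2 used the reformulation only through such a balanced lift. $\square$
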